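\documentclass[12pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathcal P_n}
\newcommand{\Z}{\mathcal Z}

\title{Where Reciprocal Learning Stalls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Reciprocal learning algorithms alternate between fitting a model and exchanging training points in response to the fit. Rodemann, Jansen and Schollmeyer proved convergence to a unique limit when the exchange is Lipschitz with a small constant, and asked whether such algorithms are stable under changes to the initial data. We settle this question for continuous algorithms that put at most $k$ of their $n$ training points at risk of removal in each round. In dimension $d\ge2$, \emph{every} sample can be turned into one on which the algorithm stalls forever by editing at most $8k$ points. For well-spread samples, the edits keep all labels and move features only slightly. No Lipschitz constant, regularizer or randomized choice of the new points avoids this. Consequently, an algorithm that changes the loss by $\Delta$, in any number of rounds, has uniform stability no better than $\Delta/(8k)-O(1/n)$. We construct algorithms that match this trade-off up to constants. The main tool is a sparse Borsuk--Ulam theorem.
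\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A learner with a training set of fixed size has to give up an old point for each new one it takes in. It is natural to let the model decide which one. Self-training with editing, for instance, discards the points whose labels look least plausible \cite{LZ}.

Rodemann, Jansen and Schollmeyer \cite{RJS} describe such methods as non-greedy \emph{reciprocal learning}. A sample adaption function maps the current fit and sample to the next sample. If this function is Lipschitz with a small enough constant, the iterates converge to a unique fixed point \cite[theorem 3]{RJS}. The authors propose continuity of the adaption as a design principle, to be secured by regularizing or randomizing the selection of new data. Lipschitz adaptions also underlie the generalization bounds that followed \cite{RB,RFBM}.

Two questions remain. Can the small constant be relaxed, so that the theory covers algorithms that are selective about what they remove? And are reciprocal learners stable, in the sense of \cite{BE,HRS}, under changes to the initial sample? The second question is posed at the end of \cite{RJS}.

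We answer both in terms of one number. The \emph{exposure} $k$ of an algorithm bounds how many points can be at risk of removal in a single round. A deterministic rule that swaps one point has $k=1$, whereas removing a uniformly random point has $k=n$. Suppose that $k<n$, that the features have dimension at least two, and that the adaption is continuous. We show that (1) every sample is within $8k$ edits of a fixed point, and (2) for well-spread samples these edits are small and preserve labels. Thus no relaxation of the Lipschitz constant can yield a unique limit. We deduce that (3) changing the loss by a constant forces uniform stability of order at least $1/k$, however large $n$ is, and we show that (4) this order is attained. Ordinary regularized empirical risk minimization (ERM) has stability of order $1/n$. So do some discontinuous reciprocal learners with $k=1$. The loss of stability is therefore a price of continuity itself.

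The obstruction is topological. In the plane, two points can trade places without meeting, so a continuous rule cannot always single out one of them. The difficulty is that a rule can react to any perturbation by turning to other points, anywhere in the sample. We have to block all of these reactions at once while moving only $O(k)$ points. We do this by building a stopping-time argument into a Borsuk--Ulam theorem.

\section{Reciprocal learning on samples}\label{sec:learning}

Data points $z=(x,y)$ lie in $\Z=[0,1]^d\times\mathcal Y$ with the Euclidean metric. Unless stated otherwise, $d\geq2$. The label set is $\mathcal Y=\{0,1\}$ or $\mathcal Y=\{0\}$. The second choice covers soft labels and regression, where the response is one of the $d$ coordinates.

A \emph{sample} is an empirical distribution $\PP=\frac1n\sum_{i=1}^n\delta_{z_i}$, which we identify with the multiset of its points. Samples form a compact space $\Pn$ under the Wasserstein distance $W_1$. An \emph{edit} replaces one point of a sample by another point of $\Z$. For a loss $\ell$ and a closed convex parameter set $\Theta$, let $\hat\theta(\PP)$ minimize $\E_{Z\sim\PP}\,\ell(Z,\theta)$ over $\Theta$.

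\begin{definition}[Non-Greedy Reciprocal Learning, after \cite{RJS}]
A sample adaption $f_n$ assigns to each $(\theta,\PP)\in\Theta\times\Pn$ a possibly random sample $f_n(\theta,\PP)\in\Pn$. Put $F(\PP)=f_n(\hat\theta(\PP),\PP)$. Reciprocal learning is the iteration
\[
\PP_{t+1}=F(\PP_t),\qquad \theta_t=\hat\theta(\PP_t),
\]
with fresh randomness in each round. A sample $\QQ$ is \textbf{stalled} if $F(\QQ)=\QQ$ almost surely.
\end{definition}

We keep track of the realized sample, whereas \cite{RJS} describes random steps through their expected effect. A stalled sample $\QQ$ gives a fixed point $(\hat\theta(\QQ),\QQ)$ of the iteration.

\begin{definition}[Exposure]
A sample adaption has exposure at most $k$ if, for every $(\theta,\PP)$, there are $n-k$ points of $\PP$, counted with multiplicity, that almost surely all belong to $f_n(\theta,\PP)$.
\end{definition}

The points at risk may depend on the model and on the whole sample. Nothing is required of the points that are added.

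\begin{definition}[Stability and Gain]
Let $\varphi_T(z,\PP)=\E[\ell(z,\theta_T)\mid\PP_0=\PP]$. The \textbf{uniform stability} and the \textbf{gain} after $T$ rounds are
\[
\sigma_T=\sup_{z,\PP,\PP'}|\varphi_T(z,\PP)-\varphi_T(z,\PP')|,
\qquad
\Delta_T=\sup_{z,\PP}|\varphi_T(z,\PP)-\varphi_0(z,\PP)|,
\]
where $\PP$ and $\PP'$ differ by one edit.
\end{definition}

The first quantity is the usual replace-one stability \cite{BE,HRS}, and smaller is better. The second bounds how much $T$ rounds can improve the expected test risk of the initial fit, for any population and any initial sample.

\section{Examples of data removal}\label{sec:examples}

The first example is typical of the algorithms we study.

\begin{example}[Editing]\label{ex:edit}
Let $c(z,\theta)$ be a continuous measure of how suspicious a point looks, and let $c_{(k+1)}$ be its $(k+1)$-st largest value on the sample. Remove the points independently with probabilities $\min\{1,(c(z_i,\theta)-c_{(k+1)})_+\}$. Replace each removed point by a draw from a distribution that depends continuously on $\theta$, for instance a softmax selection with a sampled pseudo-label or an oracle's label. This adaption is continuous and has exposure at most $k$.
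\end{example}

This rule stalls when the $k+1$ most suspicious points tie. One might hope to repair that with further criteria or better tie-breaking. We will see that no continuous repair exists.

The other two examples serve as benchmarks. We evaluate them with the \emph{location loss} $\ell(z,\theta)=\frac12(\theta-x^{(1)})^2$ on $\Theta=[0,1]$, where $x^{(1)}$ is the first feature. Here $\hat\theta$ is a sample mean and $\sigma_0\le1/n$.

\begin{example}[Uniform Removal]\label{ex:unif}
Replace a uniformly random point by $0\in\Z$. Using the same random index on two samples keeps them at most one edit apart. Hence $\sigma_T\le1/n$ for all $T$, while $\Delta_T\to\frac12$.
\end{example}

\begin{example}[Sorting]\label{ex:sort}
Replace the lexicographically largest point by $0\in\Z$. After $T\le n$ rounds, the sample consists of its $n-T$ smallest initial points and $T$ zeros. Again $\sigma_T\le1/n$ for all $T$, and $\Delta_n=\frac12$. The exposure is $1$.
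\end{example}

\section{Stalling of reciprocal learning: the price of continuity}\label{sec:main}

We use standard assumptions on the loss throughout.

\begin{assumption}[Regular Loss]\label{ass}
The loss is $\gamma$-strongly convex and $L_\ell$-Lipschitz in $\theta$, and $\nabla_\theta\ell$ is $\beta$-Lipschitz in $z$.
\end{assumption}

Then $\hat\theta$ is $(\beta/\gamma)$-Lipschitz with respect to $W_1$, see \cite[proof of theorem 3.5]{PZMH}. In particular, $\sigma_0\le L_\ell\beta\sqrt{d+1}/(\gamma n)$. On the algorithm we impose two conditions.

\begin{condition}[Continuity]\label{cond:cont}
The law of $f_n(\theta,\PP)$ is weakly continuous in $(\theta,\PP)$.
\end{condition}

\begin{condition}[Selective Removal]\label{cond:exp}
The exposure of $f_n$ is at most $k$, where $1\le k<n$.
\end{condition}

Every Lipschitz adaption satisfies condition~\ref{cond:cont}, whatever its constant. Both conditions pass from $f_n$ to $F$.

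We need two lemmas about a finite forest of complete binary trees with $M=2^J\geq 2$ leaves each. Write $\bar u$ for the sibling of a non-root node $u$. With coordinates indexed by the non-root nodes, let
\[
\mathbb T=\{\zeta:\ \zeta_u\in\mathbb C,\ |\zeta_u|=1,\ \zeta_{\bar u}=-\zeta_u\},
\qquad
V=\{\xi:\ \xi_u\in\mathbb R,\ \xi_{\bar u}=-\xi_u\}.
\]
Think of a hanging mobile, in which each inner node carries a bar that can turn. We call an inner node \emph{turned} at $\zeta$ if $\zeta_u\notin\{-1,1\}$ for its children $u$. Let $\Sigma$ be the group of automorphisms of the forest that fix every root. It acts on $\mathbb T$, on $V$ and on vectors indexed by leaves by permuting coordinates. The first lemma is a known form of the Borsuk--Ulam theorem \cite{Gro,Mem}. The second is our main tool.

\begin{lemma}[Borsuk--Ulam for Forests]\label{lem:BU}
Every continuous $\Sigma$-equivariant map $\mathbb T\to V$ has a zero.
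\end{lemma}

\begin{lemma}[Sparse Borsuk--Ulam]\label{lem:sparse}
Let $M>k$. Let $w:\mathbb T\to[0,\infty)^{\mathrm{leaves}}$ be continuous and $\Sigma$-equivariant, with at most $k$ nonzero coordinates at each $\zeta$. Then $w(\zeta)=0$ for some $\zeta$ at which at most $2k$ leaves lie below a turned node.
\end{lemma}

The bound $2k$ does not depend on the size of the forest. The idea is to give each inner node an equation whose meaning depends on the weight below it. A heavy node must split its weight evenly between its children, and a light node must not turn. With a threshold proportional to the size of the subtree, few leaves lie below turned nodes, and no leaf can carry a $1/k$ share of the weight.

Our first theorem concerns repeated points. It will also take care of the points that do not fit into a complete tree.

\begin{theorem}[Repeated Points Are Never Removed]\label{th:dup}
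Under conditions~\ref{cond:cont} and~\ref{cond:exp}, if a point occurs more than $k$ times in $\PP$, then almost surely all of its copies remain in $F(\PP)$. In particular, $\delta_z$ is stalled for every $z\in\Z$.
\end{theorem}

The samples $\delta_z$ are degenerate, and one could dismiss them. Our main result shows that stalled samples lie next to every sample. Partition $[0,1]^d$ into $N^d$ cubes of side $1/N$. Call a sample \emph{$N$-spread} if each cube contains at least $3k$ of its points with each label in $\mathcal Y$. Let $\varrho(\PP)$ be the $W_1$-distance from $\PP$ to the set of stalled samples.

\begin{theorem}[Stalled Samples Are Everywhere]\label{th:stall}
Under conditions~\ref{cond:cont} and~\ref{cond:exp}, the following hold.
\begin{enumerate}
\item[(a)] Every sample can be turned into a stalled sample by at most $8k$ edits.
\item[(b)] If the sample is $N$-spread, these edits can be chosen to keep all labels and to move each point by at most $\sqrt{d+3}/N$.
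\item[(c)] If $\PP$ consists of $n$ independent draws from a density on $\Z$ that is at least $c_0>0$, then with probability at least $1-1/n$, and also in expectation,
\[
\varrho(\PP)\le C(d,c_0)\,\frac kn\Big(\frac{k+\log n}{n}\Big)^{1/d}.
\]
\end{enumerate}
\end{theorem}

For the proof, we group nearby points into blocks, hang each block on a mobile, and apply lemma~\ref{lem:sparse} to the distances from the current points to the next sample. Both the number of edits and, for $k\ge\log n$, the bound in (c) are optimal up to constants.

\begin{theorem}[Tightness of Stalling]\label{th:tight}
For all $1\le k<n$ there is a deterministic adaption with exposure at most $k$ that ignores $\theta$, is $4$-Lipschitz in $W_1$, and has the following property. If $\PP$ consists of $n$ independent uniform draws from $\Z$, then almost surely at least $k$ edits are needed to reach a stalled sample, and
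\[
3\,\E\,\varrho(\PP)\ \ge\ \E\,W_1(F(\PP),\PP)\ \ge\ c(d)\,(k/n)^{1+1/d},\qquad c(d)>0.
\]
\end{theorem}

We can now answer the stability question. Within $8k$ edits, the entire effect of all $T$ rounds disappears. One of these edits must therefore have a large effect.

\begin{theorem}[Stability Limits Gain]\label{th:lower}
Under conditions~\ref{cond:cont} and~\ref{cond:exp}, for every $T$,
\[
\sigma_T\ \ge\ \frac{\Delta_T}{8k}-\sigma_0 .
\]
\end{theorem}

An algorithm that keeps the $O(1/n)$ stability of ERM can thus improve the test risk of its initial fit by only $O(k/n)$, no matter how long it runs. That is the order of what a single exchange of $k$ points can do.

Every algorithm satisfies $\sigma_T\le\sigma_0+2\Delta_T$, so the bound has the right order when $k$ is bounded. It cannot be improved for large $k$ either.

\begin{theorem}[Tightness of the Trade-Off]\label{th:upper}
Consider the location loss. For all $45\le k<n$ and $0<\varepsilon\le\frac12$, there is a deterministic adaption satisfying conditions~\ref{cond:cont} and~\ref{cond:exp} such that
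\[
\sigma_T\le\frac{73}{n}+\frac{2205\,\varepsilon}{k}\quad\text{for all }T,
\qquad
\Delta_T\ge\frac{\varepsilon}{32}\quad\text{for all }T\ge\frac{3\varepsilon n}{k}.
\]
\end{theorem}

The algorithm sweeps through the sample with a narrow window. It has no memory, so it reads the position of the window from the sample itself. It also reads off a measure of damage that the sweep leaves unchanged, and stops earlier in proportion to the damage. It therefore fails gradually over the course of $\Theta(k)$ edits.

\section{Which guarantees can be extended?}\label{sec:cor}

Theorems 3 and 4 of \cite{RJS} conclude that the limit is unique and close to an optimal parameter $\theta^*$. With selective removal, uniqueness fails for every modulus of continuity. For $k\ll n$, the fixed points come close to every possible fit.

\begin{cor}[Uniqueness and Optimality]\label{cor:opt}
Under conditions~\ref{cond:cont} and~\ref{cond:exp}, reciprocal learning has uncountably many fixed points. For every $\theta^*\in\Theta$, one of them, $(\theta_c,\PP_c)$, satisfies
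\[
\|\theta_c-\theta^*\|\ \ge\ \tfrac12\operatorname{diam}\hat\theta(\Pn)-\frac{8k\beta\sqrt{d+1}}{\gamma n}.
\]
\end{cor}

Next, consider the removal step alone. Regularization makes the choice of a \emph{new} point Lipschitz when the criterion is linear \cite[lemma 1]{RJS}. Nothing comparable is possible for the choice of a point \emph{of the sample}. A continuous lottery cannot even exclude one point from every sample. The same statement rules out continuous weighted coresets of any size below $n$.

\begin{cor}[Data Removal and Coresets]\label{cor:core}
Let $n\ge2$. Let $\PP\mapsto\nu_\PP$ be a $W_1$-continuous map that assigns to each sample a probability measure on its points. Then $\nu_\PP$ has $n$ atoms for some $\PP$.
\end{cor}

Finally, a nearby fixed point limits how fast a Lipschitz algorithm can move.

\begin{cor}[Sample Distortion]\label{cor:dist}
Let $F$ be deterministic and $L$-Lipschitz in $W_p$, with exposure at most $k<n$. If $\PP_0$ is $N$-spread, then
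\[
W_p(\PP_0,\PP_T)\le(1+L^T)\,(8k/n)^{1/p}\,\sqrt{d+3}/N .
\]
\end{cor}

The in-sample shift bound of \cite{RFBM} is $\frac{L^T-1}{L-1}(k/n)^{1/p}\operatorname{diam}\Z$. For fixed $L$ and samples as in theorem~\ref{th:stall}(c), corollary~\ref{cor:dist} is smaller by a factor of order $((k+\log n)/n)^{1/d}$. It does require the bound $k$ on all samples, whereas \cite{RFBM} requires it only along the observed trajectory.

\section{Discussion of the conditions}\label{sec:conditions}

Theorem~\ref{th:lower} fails if any one of three hypotheses is dropped. Example~\ref{ex:unif} is continuous but has exposure $n$. Example~\ref{ex:sort} has exposure $1$ but is discontinuous for $d\ge2$. For $d=1$ and $\mathcal Y=\{0\}$, it maps the sorted sample $(x_1,\dots,x_n)$ to $(0,x_1,\dots,x_{n-1})$, so it is $1$-Lipschitz and satisfies both conditions. In all three cases the algorithm has a unique limit, constant gain and stability at most $1/n$.

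Uniform removal appears in \cite{RJS} as one simple option. Our results show that something like it is necessary. A continuous algorithm with at most one stalled sample must, on some samples, put all $n$ points at risk.

\section{Related work}

\subsection{Reciprocal Learning and Performative Prediction}
The contraction argument of \cite{RJS} parallels those for performative prediction \cite{PZMH,BHK}. Lower bounds in that field concern rates of convergence \cite{KGM} or the computational cost of finding a stable point when feedback is strong \cite{ACP}. They exhibit particular hard transition maps. Theorems~\ref{th:stall} and~\ref{th:lower} apply to every map that satisfies our two conditions. The bounds of \cite{RB,RFBM} control generalization through the distance that the sample travels. To our knowledge, no lower bound on the uniform stability of reciprocal learning was known.

\subsection{Continuity and Permutation Symmetry}
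The closest antecedent of our argument is the responsibility problem of Zhang, Hare and Pr\"ugel-Bennett \cite{ZHP}, who rotate two points to show that planar point sets cannot be ordered continuously. Dym, Lawrence and Siegel \cite{DLS} prove lower bounds on the size of continuity-preserving frames, which are sets of orderings. These results show that a continuous rule fails somewhere. Theorem~\ref{th:stall} concerns the weaker task of singling out up to $k$ points, and locates a failure within an optimal number of edits of every input. Borsuk--Ulam theorems have also been used to limit replicability and global stability \cite{CCMY}, which are different notions from the one studied here.

\subsection{Equipartitions}
Lemma~\ref{lem:BU} comes from Gromov's proof of the waist inequality \cite{Gro,Mem}. Mapping a torus into a configuration space by nested rotations is classical \cite{Hung}. Theorem~\ref{th:dup} uses the Borsuk--Ulam theorem for configuration spaces \cite{KHA,BZ} one prime factor at a time, a strategy familiar from fair partitions \cite{AAK}. The counting in lemma~\ref{lem:sparse} is that of the Calder\'on--Zygmund decomposition \cite{CZ}. What we believe to be new is placing that stopping rule inside the equivariant map.

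\section{Discussion}

\subsection{Summary}
A continuous reciprocal learner that puts $k<n$ points at risk per round is always $O(k)$ edits away from stalling. The best uniform stability compatible with gain $\Delta$ is of order $\Delta/k$, up to an additive $O(1/n)$.

\subsection{Limitations}
As in \cite{RJS}, the adaption sees only the model and the empirical distribution. Rules that use arrival order, such as sliding windows, are not covered. Neither are removal lotteries with full support. Stalled samples can have probability zero, as they do in theorem~\ref{th:tight}, so we do not claim that a random initial sample stalls. Theorem~\ref{th:upper} is proved for one loss, which suffices to show that the general bound is tight. For $k<\log n$, theorems~\ref{th:stall}(c) and~\ref{th:tight} differ by a factor of order at most $(\log n)^{1/d}$.

\subsection{Future Work}
The best constant in theorem~\ref{th:stall}(a) lies between $1$ and $8$. Our proof gives no efficient way to find the edits. Such a method would amount to a clean-label attack that halts any algorithm in this class.

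\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:BU}}

\begin{proof}
We include the standard argument. Let $I$ be the number of inner nodes. Then $\mathbb T$ is an $I$-dimensional torus, $\dim V=I$ and $|\Sigma|=2^I$. A nontrivial $g\in\Sigma$ sends a moved node of least depth to its sibling, where $\zeta$ has the opposite value. So $\Sigma$ acts freely on $\mathbb T$, and equivariant maps $\mathbb T\to V$ are the sections of the rank-$I$ vector bundle $(\mathbb T\times V)/\Sigma$ over the closed $I$-manifold $\mathbb T/\Sigma$.

The equivariant map $\zeta\mapsto(\operatorname{Im}\zeta_u)_u$ has $2^I$ zeros, all transversal. As the action is free, they form one orbit. The corresponding section thus has exactly one zero, and it is transversal. Hence the top Stiefel--Whitney class of the bundle is nonzero, and every continuous section has a zero.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sparse}}

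\begin{proof}
For a node $v$, let $|v|$ be the number of leaves in its subtree and $S_v(\zeta)$ the sum of $w(\zeta)$ over these leaves. Let $S(\zeta)$ be the sum over all leaves of the forest. Fix $\eta>0$ and define the thresholds
\[
\tau_v(\zeta)=\frac{|v|\,(S(\zeta)+\eta)}{2k+1}.
\]
For a non-root node $u$ with parent $v$, put
\[
\Phi_u=(S_v-\tau_v)_+\,(S_u-S_{\bar u})+(\tau_v-S_v)_+\operatorname{Im}\zeta_u .
\]
Then $\Phi_{\bar u}=-\Phi_u$, and $\Phi:\mathbb T\to V$ is continuous and equivariant. By lemma~\ref{lem:BU} it has a zero $\zeta^\eta$. At this zero, every inner node $v$ satisfies:
\begin{enumerate}
\item[(i)] if $S_v>\tau_v$, both children of $v$ have sum $S_v/2$;
\item[(ii)] if $S_v<\tau_v$, then $v$ is not turned.
\end{enumerate}

\emph{Few leaves lie below turned nodes.} Let $v_1,\dots,v_r$ be the turned nodes without a turned proper ancestor. Their subtrees are disjoint, so (ii) gives
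\[
\sum_j|v_j|\,\frac{S+\eta}{2k+1}\ \le\ \sum_jS_{v_j}\ \le\ S .
\]
Hence $\sum_j|v_j|<2k+1$, that is, $\sum_j|v_j|\le2k$.

\emph{The total weight is small.} We claim that $S_u\le2\tau_u$ for every node $u$. For a root this follows from $2M\ge2k+1$. Suppose it holds for $v$, and let $u$ be a child, so that $\tau_v=2\tau_u$. If $S_v>\tau_v$, then $S_u=S_v/2\le\tau_v$ by (i). Otherwise $S_u\le S_v\le\tau_v$. This proves the claim. In particular, each leaf has weight at most $2(S+\eta)/(2k+1)$. At most $k$ leaves have positive weight, so $(2k+1)S\le2k(S+\eta)$. Thus $S(\zeta^\eta)\le2k\eta$.

Let $\zeta$ be a limit point of $\zeta^\eta$ as $\eta\to0$. Then $w(\zeta)=0$. Every node turned at $\zeta$ is turned at all nearby points of $\mathbb T$, so at most $2k$ leaves lie below a node turned at $\zeta$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:dup}}

We use the following case of \cite[theorem 1.2]{BZ}, see also \cite{KHA}. \emph{Let $q$ be prime. Every continuous permutation-equivariant map from the space of $q$-tuples of distinct points of $\mathbb R^2$ to $\mathbb R^q$ takes a value whose coordinates are all equal.}

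\begin{proof}
For $1\le m\le n$, let $D_m(z,\PP)$ be the distance from $z$ to its $m$-th nearest point of $\PP$, counted with multiplicity. Put
\[
\omega_m(z,\PP)=\E\,D_m(z,F(\PP)).
\]
Since $D_m$ is continuous on the compact space $\Z\times\Pn$, condition~\ref{cond:cont} makes $\omega_m$ continuous. It vanishes exactly when $F(\PP)$ almost surely contains at least $m$ copies of $z$. Call a point $z$ of multiplicity $m$ in $\PP$ \emph{endangered} if $\omega_m(z,\PP)>0$. We prove that the endangered points of any sample have total multiplicity at most $k$, which implies the theorem.

Suppose not, and take a counterexample $\PP$ with as many distinct points as possible. By condition~\ref{cond:exp}, it has at most $k$ distinct endangered points. So some endangered point $z$ has multiplicity $m\ge2$. Let $q$ be a prime dividing $m$.

Let $U\subset\Z$ be an open two-dimensional disk that lies within distance $\epsilon$ of $z$ and contains no other point of $\PP$. For a tuple $\mathbf z=(z_1,\dots,z_q)$ of distinct points of $U$, form $\PP_{\mathbf z}$ by replacing the $m$ copies of $z$ with $m/q$ copies of each $z_j$. By continuity, we can take $\epsilon$ so small that, for all $\mathbf z$, the other endangered points remain endangered in $\PP_{\mathbf z}$ and $\omega_m(z,\PP_{\mathbf z})>\epsilon$.

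The map $\mathbf z\mapsto(\omega_{m/q}(z_j,\PP_{\mathbf z}))_{j\le q}$ is continuous and equivariant, and $U$ is homeomorphic to $\mathbb R^2$. So its coordinates are equal at some $\mathbf z$. If they were zero, $F(\PP_{\mathbf z})$ would almost surely contain $m$ points within $\epsilon$ of $z$, contradicting $\omega_m(z,\PP_{\mathbf z})>\epsilon$. Hence all $z_j$ are endangered. Then $\PP_{\mathbf z}$ is a counterexample with more distinct points than $\PP$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:stall}}

\begin{proof}
Steps 1 to 4 establish the following claim, and step 5 deduces the theorem.

\smallskip\noindent\emph{Claim.} Suppose that $\PP$ is $N$-spread, or that $N=1$ and each label occurring in $\PP$ occurs more than $k$ times. Let $s\le2$ be the number of labels that occur. Then a stalled sample can be reached by at most $2k+3ks$ edits, each of which keeps the label and moves the point by at most $\sqrt{d+3}/N$.
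\smallskip

\emph{1. General position.} The stalled samples form the zero set of the continuous function $\QQ\mapsto\E\,W_1(F(\QQ),\QQ)$, so they form a closed set. We may approximate $\PP$ by samples whose points are distinct and lie in the interiors of the cubes to which the original points belong. If the claim holds for these samples, pass to a subsequence along which the set of edited indices is constant and the edited points converge. This gives the claim for $\PP$. So assume that the points of $\PP$ are distinct and interior to their cubes.

\emph{2. Blocks.} Order the cubes along a path on which consecutive cubes share a facet. For each occurring label, list its points cube by cube. Let $M=2^J$ be the power of two with $k<M\le2k$. Cut the list into consecutive \emph{blocks} of $M$ points, followed by one \emph{remainder} of more than $k$ and at most $k+M\le3k$ points. Each block and each remainder lies in one cube or in two consecutive cubes, hence in a set of diameter at most $\sqrt{d+3}/N$.

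Move all points of each remainder onto one of its points, which we call an \emph{anchor}. This takes at most $3ks$ edits. If there are no blocks, the result is stalled by theorem~\ref{th:dup}. So assume that there is a block.

\emph{3. Disks.} Let $\mathbb D\subset\mathbb C$ be the closed unit disk and $C=\{\sum_{j=1}^J\pm3^{-j}\}$, a set of $M$ real numbers. We construct for each block $B$ a continuous injection $h_B:\mathbb D\to\Z$ with $h_B(C)=B$. Its image carries the label of $B$ and lies in the cubes that meet $B$. The images are pairwise disjoint and avoid the anchors.

Start with affine embeddings of $\mathbb D$ as small disjoint disks. If $B$ lies in one cube, put its disk in the interior of that cube. If $B$ has $j$ points in one cube and $M-j$ in the next, let its disk straddle the interior of the common facet, with the real axis perpendicular to the facet, so that $j$ points of $C$ land in the first open cube and $M-j$ in the second. For each anchor, also mark a point outside all disks in the open cube of that anchor.

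The compactly supported homeomorphisms of an open cube of dimension $d\ge2$ act transitively on tuples of distinct points of any given length. Applying one in each cube and for each label, we send the images of $C$ to the points of the corresponding blocks and the marked points to the anchors. Composing the affine embeddings with this homeomorphism of $\Z$ gives the maps $h_B$.

\emph{4. Mobiles.} Take a forest with one tree for each block. For a leaf $\lambda$ of the tree of $B$, let $u_1,\dots,u_J=\lambda$ be the non-root nodes on the path from the root to $\lambda$. Put
\[
z_\lambda(\zeta)=h_B\Big(\sum_{j=1}^J3^{-j}\zeta_{u_j}\Big),\qquad\zeta\in\mathbb T .
\]
If the paths to two leaves of one tree first differ at depth $j$, the two sums differ by at least $2\cdot3^{-j}-2\sum_{i>j}3^{-i}>0$. So the points $z_\lambda(\zeta)$ are pairwise distinct, and they differ from the anchors.

Let $\QQ(\zeta)$ consist of these points and the collapsed remainders. For $g\in\Sigma$ we have $z_{g\lambda}(g\zeta)=z_\lambda(\zeta)$ and therefore $\QQ(g\zeta)=\QQ(\zeta)$. With $\omega_1$ from the previous proof, define
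\[
w_\lambda(\zeta)=\omega_1\big(z_\lambda(\zeta),\QQ(\zeta)\big).
\]
The map $w$ is continuous and equivariant. By condition~\ref{cond:exp}, it has at most $k$ nonzero coordinates. Let $\zeta$ be given by lemma~\ref{lem:sparse}, and put $\QQ=\QQ(\zeta)$.

Since $w(\zeta)=0$, the sample $F(\QQ)$ almost surely contains every $z_\lambda(\zeta)$. By theorem~\ref{th:dup}, it almost surely contains all copies of the anchors. As $F(\QQ)$ has only $n$ points, $\QQ$ is stalled. The leaves below no turned node sit at distinct points of $h_B(C)=B$ and need no edit. Match the other leaves, of which there are at most $2k$, to the unused points of their own blocks. This proves the claim.

\emph{5. Conclusion.} Part (b) is contained in the claim. So is (a), with $N=1$, unless some label occurs between $1$ and $k$ times. In that case, first flip the labels of these points, and then apply the claim with $s=1$. This takes at most $6k$ edits.

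For (c), let $\mu=6k+16\log n$ and $N=\lfloor(c_0n/\mu)^{1/d}\rfloor$. We show that, with probability at least $1-1/n$,
\begin{equation}\label{eq:rho}
\varrho(\PP)\le16\sqrt{d+3}\;\frac kn\Big(\frac{\mu}{c_0n}\Big)^{1/d}.
\end{equation}
If $N=0$, this follows from (a). Otherwise each pair of a cube and a label receives at least $\mu$ points in expectation, so there are at most $n$ pairs. By the Chernoff bound, a given pair receives fewer than $\mu/2$ points with probability at most $e^{-\mu/8}\le n^{-2}$. Since $\mu/2\ge3k$, the sample is $N$-spread with probability at least $1-1/n$. Then (b) and $1/N\le2(\mu/(c_0n))^{1/d}$ give \eqref{eq:rho}. By (a), the exceptional event adds at most $8k\sqrt{d+1}/n^2$ to the expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{th:tight}}

\begin{proof}
Let $r_i=\|x_i\|_\infty$, with order statistics $r_{(1)}\le\dots\le r_{(n)}$. Let $\bar r$ be the mean of $r_{(1)},\dots,r_{(k+1)}$, and put $g_i=(\bar r-r_i)_+$. The adaption adds $g_i$ to the first feature of the $i$-th point. This feature is at most $r_i$, so it stays in $[0,1]$. Since $\bar r\le r_{(k+1)}$, at most $k$ of the $g_i$ are positive.

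Take two samples, indexed according to an optimal matching. Then $|\bar r-\bar r'|\le\|r-r'\|_1/(k+1)$, and $g_i-g_i'$ is nonzero for at most $2k$ indices. Hence
\[
\|g-g'\|_1\le2k|\bar r-\bar r'|+\|r-r'\|_1\le3n\,W_1(\PP,\PP').
\]
So the adaption is $4$-Lipschitz, and $G(\PP)=\frac1n\sum_ig_i$ is $3$-Lipschitz. The mean of the first feature increases by $G(\PP)$, so $W_1(F(\PP),\PP)=G(\PP)$. Therefore $G$ vanishes on stalled samples, and $G\le3\varrho$.

Next,
\begin{equation}\label{eq:G}
nG(\PP)=\frac12\sum_{j\le k+1}|r_{(j)}-\bar r|\ \ge\ \frac1{2k}\sum_{i<j\le k+1}|r_{(i)}-r_{(j)}| .
\end{equation}
A stalled sample thus has $k+1$ points with the same value of $r$. In a uniform sample the $r_i$ are almost surely distinct, so at least $k$ edits are needed.

In a uniform sample, the $r_i^d$ are independent and uniform on $[0,1]$. Given $R=r_{(k+1)}$, the $k+1$ smallest values are distributed, up to order, as $RU_1,\dots,RU_{k+1}$. Here $U_{k+1}=1$, and $U_1^d,\dots,U_k^d$ are independent and uniform. For $i\ne j$ we have $\E|U_i-U_j|\ge c'(d)>0$. By Markov's inequality, the probability that $k+1$ of the $r_i^d$ are at most $(k+1)/(2n)$ is at most $\frac12$. Hence $\E R\ge\frac12\big(\frac{k+1}{2n}\big)^{1/d}$. Now \eqref{eq:G} gives $n\,\E G\ge\frac{k+1}4\,c'(d)\,\E R$, as required.
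\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

\begin{proof}
Fix $z$ and $\PP$. By theorem~\ref{th:stall}(a), there is a stalled sample $\QQ$ within $8k$ edits of $\PP$. Since $\varphi_T(z,\QQ)=\varphi_0(z,\QQ)$,
\begin{align*}
|\varphi_T(z,\PP)-\varphi_0(z,\PP)|
&\le|\varphi_T(z,\PP)-\varphi_T(z,\QQ)|+|\varphi_0(z,\QQ)-\varphi_0(z,\PP)|\\
&\le8k(\sigma_T+\sigma_0).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

\begin{proof}
Write $a_i$ and $b_i$ for the first two features of the $i$-th point. The adaption ignores $\theta$ and changes only the $a_i$. Put $K=k/15\ge3$ and $h=6K/n<\frac25$. For $t\ge0$ let
\[
A(t,b)=\frac1h\operatorname{length}\big([0,t]\cap[b-h,b]\big)\in[0,1].
\]
This function is continuous. As a function of $t$, it has slope $1/h$ when $b\in(t,t+h)$ and slope $0$ when $b\notin[t,t+h]$.

\emph{1. Regular samples.} Call a sample \emph{regular} if its points can be indexed so that all but at most $2K$ indices satisfy
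\begin{equation}\label{eq:good}
a_i>\tfrac14\quad\text{and}\quad|b_i-i/n|<1/n .
\end{equation}
Regular samples form an open set. In a regular sample, an open interval of length $\delta$ contains at most $n\delta+3+2K\le n\delta+3K$ of the $b_i$. If the interval lies in $[0,1]$, it contains at least $n\delta-3K$ of the $b_i$ with $a_i>\frac14$. For $\delta=h$ these counts are $9K$ and $3K$. Integrating the slopes gives, for $0\le t\le t'\le\frac12$,
\begin{align}
\sum_ia_i\big(A(t',b_i)-A(t,b_i)\big)&\ge\tfrac n8\,(t'-t),\label{eq:low}\\
\sum_i\big(A(t',b_i)-A(t,b_i)\big)&\le\tfrac{3n}2\,(t'-t).\label{eq:up}
\end{align}

\emph{2. Clock and damage.} For regular $\PP$, let $\Gamma_\PP(t)=\sum_ia_i(1+A(t,b_i))$. Then $\Gamma_\PP(0)\le n$, so we can define the \emph{clock}
\[
t(\PP)=\max\{t\in[0,\tfrac12]:\ \Gamma_\PP(t)\le n\}.
\]
If $t(\PP)<t(\PP')$, then $\Gamma_\PP(t(\PP))=n\ge\Gamma_{\PP'}(t(\PP'))$. With \eqref{eq:low}, this shows that any two regular samples satisfy
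\begin{equation}\label{eq:clock}
|t(\PP)-t(\PP')|\le\tfrac8n\sup_t|\Gamma_\PP(t)-\Gamma_{\PP'}(t)| .
\end{equation}
Put $u_i=a_i(1+A(t(\PP),b_i))\in[0,2]$. Define the \emph{damage} and the \emph{stopping time} by
\[
e(\PP)=\min_{\text{indexings}}\ \sum_i\min\big\{1,\ 2|u_i-1|+n|b_i-i/n|\big\},
\qquad
s(\PP)=\varepsilon\big(1-e(\PP)/K\big)_+ .
\]
The clock, the damage and the stopping time are continuous on the regular samples.

Call a regular sample \emph{live} if $e(\PP)<K$, and fix a minimizing indexing for it. Fewer than $K$ terms of the sum equal $1$. The other indices have $u_i>\frac12$ and satisfy \eqref{eq:good}. Hence a sample one edit away from a live sample is regular. Also, fewer than $2K$ terms are at least $\frac12$, and the other indices have $a_i>\frac38$ and $|b_i-i/n|<\frac1{2n}$. Hence every limit of live samples is regular.

\emph{3. The adaption.} For regular $\PP$, write $t=t(\PP)$ and $s=s(\PP)$, and let
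\[
t_T=\max\{t,\min\{t+Th,s\}\}\in[0,\tfrac12],\qquad T=0,1,2,\dots
\]
Define $F(\PP)$ by replacing each $a_i$ with $u_i/(1+A(t_1,b_i))\in[0,a_i]$. On all other samples let $F$ be the identity. Only points with $b_i\in(t,t+2h)$ can change, and there are at most $15K=k$ of them. The map $F$ is continuous on the open set of regular samples. It is the identity outside the closure of the live samples. These two open sets cover $\Pn$, so $F$ is continuous.

We claim that for every regular $\PP$, the first features of $F^T(\PP)$ are
\begin{equation}\label{eq:orbit}
u_i/(1+A(t_T,b_i)).
\end{equation}
If $s\le t$, the sample is stalled and this is clear. Otherwise $\PP$ is live and $t<\frac12$, so $\sum_iu_i=\Gamma_\PP(t)=n$. The new first features are at least $u_i/2$, so $F(\PP)$ is regular by step 2. Moreover, $\Gamma_{F(\PP)}(t_1)=\sum_iu_i=n$. By \eqref{eq:low}, the clock of $F(\PP)$ is therefore $t_1$. Hence $F(\PP)$ has the same $u_i$, damage and stopping time as $\PP$, and \eqref{eq:orbit} follows by induction.

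\emph{4. Stability.} Let $\PP$ and $\PP'$ differ only in the $j$-th point. If neither is live, both are stalled and $|\theta_T-\theta_T'|\le1/n$. Otherwise both are regular. The functions $\Gamma_\PP$ and $\Gamma_{\PP'}$ differ by at most $2$, so \eqref{eq:clock} gives $|t-t'|\le16/n$. By \eqref{eq:up}, $\sum_{i\ne j}|u_i-u_i'|\le24$. Thus $|e-e'|\le49$ and $|s-s'|\le49\varepsilon/K=735\varepsilon/k$. It follows that
\[
|t_T-t_T'|\le16/n+735\varepsilon/k\quad\text{for all }T.
\]
For $i\ne j$, the values \eqref{eq:orbit} for the two samples differ by at most
\[
|u_i-u_i'|+2|A(t_T,b_i)-A(t_T',b_i)|.
\]
For $i=j$ they differ by at most $1$. Summing and using \eqref{eq:up} once more,
\[
n|\theta_T-\theta_T'|\le1+24+3n|t_T-t_T'|\le73+2205\,\varepsilon n/k .
\]
The location loss is $1$-Lipschitz in $\theta$, which gives the bound on $\sigma_T$.

\emph{5. Gain.} Start from $a_i=1$ and $b_i=i/n$. Then $\theta_0=1$, $t=0$, $u_i=1$, $e=0$ and $s=\varepsilon$. For $T\ge3\varepsilon n/k\ge\varepsilon/h$ we have $t_T=\varepsilon$. By \eqref{eq:orbit} and \eqref{eq:low},
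\[
1-\theta_T\ \ge\ \frac1{2n}\sum_iA(\varepsilon,b_i)\ \ge\ \frac\varepsilon{16}.
\]
At a test point with $x^{(1)}=0$, the loss drops by $\frac12(1-\theta_T^2)\ge\varepsilon/32$.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of corollary~\ref{cor:opt}]
The first statement follows from theorem~\ref{th:dup}. By compactness and the triangle inequality, some sample $\PP$ has $\|\hat\theta(\PP)-\theta^*\|\ge\frac12\operatorname{diam}\hat\theta(\Pn)$. Theorem~\ref{th:stall}(a) gives a stalled sample $\PP_c$ with $W_1(\PP,\PP_c)\le8k\sqrt{d+1}/n$. Now use that $\hat\theta$ is $(\beta/\gamma)$-Lipschitz.
\end{proof}

\begin{proof}[Proof of corollary~\ref{cor:core}]
Suppose that $\nu_\PP$ always has at most $n-1$ atoms. Draw $Z\sim\nu_\PP$ and replace one copy of $Z$ by $0$. This adaption has exposure at most $n-1$. It satisfies condition~\ref{cond:cont}, since $\nu$ is continuous and $(\PP,z)\mapsto\PP+\frac1n(\delta_0-\delta_z)$ is continuous on the closed set of pairs in which $z$ is a point of $\PP$. But $\delta_z$ is not stalled for $z\ne0$, contradicting theorem~\ref{th:dup}.
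\end{proof}

\begin{proof}[Proof of corollary~\ref{cor:dist}]
Regard $F$ as an adaption that ignores $\theta$. Theorem~\ref{th:stall}(b) gives a stalled sample $\QQ$ with $W_p(\PP_0,\QQ)\le(8k/n)^{1/p}\sqrt{d+3}/N$. Since $F^T(\QQ)=\QQ$, we have $W_p(\PP_T,\QQ)\le L^TW_p(\PP_0,\QQ)$. The triangle inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAK} A.~Akopyan, S.~Avvakumov and R.~Karasev. Convex fair partitions into an arbitrary number of pieces. arXiv:1804.03057, 2018.

\bibitem{ACP} I.~Anagnostides, R.~Chauhan, I.~Panageas, T.~Sandholm and J.~Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

\bibitem{BZ} P.~V.~M.~Blagojevi\'c and G.~M.~Ziegler. Convex equipartitions via equivariant obstruction theory. \emph{Israel Journal of Mathematics} 200, 2014. arXiv:1202.5504.

\bibitem{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research} 2, 2002.

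\bibitem{BHK} G.~Brown, S.~Hod and I.~Kalemaj. Performative prediction in a stateful world. \emph{AISTATS}, 2022.

\bibitem{CZ} A.~P.~Calder\'on and A.~Zygmund. On the existence of certain singular integrals. \emph{Acta Mathematica} 88, 1952.

\bibitem{CCMY} Z.~Chase, B.~Chornomaz, S.~Moran and A.~Yehudayoff. Local Borsuk--Ulam, stability, and replicability. \emph{STOC}, 2024.

\bibitem{DLS} N.~Dym, H.~Lawrence and J.~W.~Siegel. Equivariant frames and the impossibility of continuous canonicalization. \emph{ICML}, 2024.

\bibitem{Gro} M.~Gromov. Isoperimetry of waists and concentration of maps. \emph{Geometric and Functional Analysis} 13, 2003.

\bibitem{HRS} M.~Hardt, B.~Recht and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.

\bibitem{Hung} N.~H.~V.~Hung. The mod 2 equivariant cohomology algebras of configuration spaces. \emph{Pacific Journal of Mathematics} 143, 1990.

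\bibitem{KHA} R.~Karasev, A.~Hubard and B.~Aronov. Convex equipartitions: The spicy chicken theorem. \emph{Geometriae Dedicata} 170, 2014.

\bibitem{KGM} P.~Khorsandi, R.~Gupta, M.~Mofakhami, S.~Lacoste-Julien and G.~Gidel. Tight lower bounds and improved convergence in performative prediction. arXiv:2412.03671, 2024.

\bibitem{LZ} M.~Li and Z.-H.~Zhou. SETRED: Self-training with editing. \emph{PAKDD}, 2005.

\bibitem{Mem} Y.~Memarian. On Gromov's waist of the sphere theorem. \emph{Journal of Topology and Analysis} 3, 2011.

\bibitem{PZMH} J.~C.~Perdomo, T.~Zrnic, C.~Mendler-D\"unner and M.~Hardt. Performative prediction. \emph{ICML}, 2020.

\bibitem{RB} J.~Rodemann and J.~Bailie. Generalization bounds and stopping rules for learning with adaptively selected data. arXiv:2505.07367, 2025.

\bibitem{RFBM} J.~Rodemann, U.~Fischer-Abaigar, J.~Bailie and K.~Muandet. Performative learning theory. \emph{ICML}, 2026. arXiv:2602.04402.

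\bibitem{RJS} J.~Rodemann, C.~Jansen and G.~Schollmeyer. Reciprocal learning. \emph{NeurIPS}, 2024. arXiv:2408.06257.

\bibitem{ZHP} Y.~Zhang, J.~Hare and A.~Pr\"ugel-Bennett. FSPool: Learning set representations with featurewise sort pooling. \emph{ICLR}, 2020.

\end{thebibliography}

\end{document}
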